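# Adversarial Bandit Problems with Multiple Plays and Limited Replacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm **Exp3.M** of Uchiya, Nakamura and Kudo [17] plays $k$ out of $K$ actions and draws the whole set anew at every time step. We ask how much of this redrawing is necessary. Suppose that at most $s$ of the selected actions may be replaced between consecutive steps. For $k\le K/2$, we show that the minimax regret over $T$ steps is $\Theta(\min\{kT,\sqrt{kKT}+kK/s\})$, and we determine it up to absolute constants for $k>K/2$ as well. Thus the limit costs only an additive term, and one replacement per step is as good as $k$ replacements once $T\ge kK$. For an adversary who reacts to the player's past selections the answer is different: about $k(K-k)/K$ replacements per step are necessary and sufficient for sublinear regret.

**Keywords:** multi-armed bandit problem, multiple plays, limited replacements, online learning

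## 1 Introduction

In an adversarial bandit problem [4], a player repeatedly selects an action and sees its reward, and nothing is assumed about how the rewards are produced. In the multiple play version [14, 17], the player selects $k$ distinct actions out of $K$ and sees the reward of each. Examples are the ads on a page, the files in a cache and the goods on a shelf.

Uchiya et al. [17] solved this problem by algorithm **Exp3.M**, which computes a selection probability for each action and rounds these probabilities to a set by procedure **DepRound** [12]. Its regret is $O(\sqrt{kKT\ln(K/k)})$, and the optimal order for $k\le K/2$ is now known to be $\sqrt{kKT}$ [3, 16]. These algorithms round afresh at every step. When the probabilities are uniform, they replace $k(K-k)/K$ actions per step on average, which is nearly the whole set if $k$ is much smaller than $K$. A cache or a shelf cannot be operated in this way.

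In this paper, we study the problem in which at most $s$ actions can be replaced at each step. Renewing the set then takes $k/s$ steps. The player obtains $k/s$ times fewer independent samples, so one would expect the regret to grow by a factor of $\sqrt{k/s}$. We show that it does not. Let

$$n=\min\{k,K-k\},\qquad \Gamma=(K-k)^2\ln\frac{K}{K-k}.$$

For all $1\le k<K$, $1\le s\le n$ and $T\ge1$, the minimax regret is

$$\Theta\Bigl(\min\Bigl\{nT,\ \sqrt{\Gamma T}+\frac{\Gamma}{s}\Bigr\}\Bigr).$$

Note that $\Gamma=\Theta(kK)$ for $k\le K/2$. The reason for the additive form is as follows. Slow sampling inflates the variance of the reward estimates only when reward differences persist from step to step. Persistent differences can be turned into profit, and our algorithm **LimRep** collects enough of this profit to pay for the extra variance.

This result is for rewards assigned in advance, as in [17]. We also show that against an adaptive adversary the regret is linear if $s<k(K-k)/K$. If $s\ge k(K-k)/K+3/2$, then **Exp3.M** itself obeys the limit, provided that **DepRound** chooses its pairs in a suitable order.

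## 2 Problem Setting

Let $[K]=\{1,\dots,K\}$ and $1\le k<K$. An adversary who knows the player's algorithm fixes reward vectors $x(1),\dots,x(T)\in[0,1]^K$ in advance. At step $t$, the player selects a set $S(t)\subseteq[K]$ of size $k$ and observes $x_i(t)$ for $i\in S(t)$. The player knows $T$. An algorithm is *$s$-limited* if it always satisfies

$$|S(t)\setminus S(t-1)|\le s\qquad(t=2,\dots,T).$$

Every algorithm is $n$-limited, so we consider integers $1\le s\le n$.

Let $G_A=\sum_t\sum_{i\in S(t)}x_i(t)$ be the cumulative reward of algorithm $A$, and let $G_{\text{max-}k}$ be that of the best fixed set of size $k$. We study

$$R_s(K,k,T)=\inf_{A\ s\text{-limited}}\ \sup_{x(1),\dots,x(T)}\bigl(G_{\text{max-}k}-E[G_A]\bigr).$$

We write $\mathbf 1_U$ for the indicator vector of a set $U$, and put $\mathcal K=\{p\in[0,1]^K:\sum_ip_i=k\}$ and $\bar p=(k/K,\dots,k/K)$.

We use the following facts about **DepRound** [12, 17]. Given $p\in\mathcal K$, it repeatedly chooses two fractional coordinates and changes them at random so that at least one becomes $0$ or $1$. Each such step preserves their sum and the expectation of each. For any order of the pairs, the output is a set of size $k$ containing each $i$ with probability $p_i$.

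## 3 Previous Works

Without a limit, regret $O(\sqrt{kKT})$ was obtained by Audibert et al. [3]. Zimmert et al. [18] obtained $O(\sqrt{\Gamma T})$ for all $k$, which matches the lower bounds of [15, 16]. These results correspond to $s=n$.

Changes of action have mostly been restricted through a switching cost or a total budget [1]. With a switching cost, the regret is of order $T^{2/3}$ up to logarithmic factors already for $k=1$ [8, 11]. The closest work on multiple plays is that of Dong and Tan [10], who handle switching costs by holding a set during a batch of steps, as in [2].

Batching also applies to our problem. Let $k\le K/2$ and use batches of length $m$. Each change of set loses $O(k^2/s)$, so the regret is $O(\sqrt{mkKT}+k^2T/(sm))$. The best $m$ gives $O(k(K/s)^{1/3}T^{2/3})$. Even with instantaneous and free changes of set, batches of length $k/s$ cannot give less than order $k\sqrt{KT/s}$ for large $T$, because the adversary can keep the rewards constant in each batch.

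Closest in spirit is the result of Cesa-Bianchi et al. [5] that some single play problems, including apple tasting, have regret of order $\sqrt T$ in spite of switching costs. For apple tasting they use probes that continue only while they are profitable. To our knowledge, the dependence of the minimax regret on a limit per step has not been determined before.

We borrow several tools. Our regularizer is, up to a coefficient, that of [18]. Leaving an action with probability proportional to its loss comes from the Shrinking Dartboard algorithm [13]. It is known in finance that trend following earns the difference between long-term and short-term variance [7]. Our scheduling procedure is a simple contention resolution scheme in the sense of [6].

## 4 Algorithm with Limited Replacements

Algorithm **LimRep** keeps a *base set* $B$ of size $k$, which it plays by default, and a vector $\hat G$ of estimated cumulative rewards. Actions outside $B$ are tried in short visits.

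**Parameters.** Let $d$ be the power of two with $n/s\le d<2n/s$, and set

$$M=\sqrt{n(K-k)},\quad \Delta=M\max\Bigl\{\sqrt{\tfrac T\Gamma},\tfrac2s\Bigr\},\quad \gamma=\frac{K}{k\Delta^2},\quad \eta=\frac{\varepsilon}{\Delta},\quad\theta=2^{-8}.$$

Here $\varepsilon\le\theta/200$ is a positive absolute constant fixed in Sec. 5. From $s\le n\le M$ and $k(K-k)\ge nK/2$, we get

$$d\le\Delta,\qquad \gamma n\le\frac{Kn^2}{2kM\Delta}\le\frac M\Delta,\qquad\gamma\le\frac12.\tag{1}$$

**Probabilities.** Let $\psi(z)=-4\sqrt z+(1-z)\ln(1-z)$ and $\Psi(p)=\sum_i\psi(p_i)$. Given $\hat G$ and $B$, define

$$p=p(\hat G)=\arg\max_{q\in\mathcal K}\{\eta\langle\hat G,q\rangle-\Psi(q)\},\qquad u=(1-\gamma)p+\gamma\bar p,$$

$$N=\sum_{i\in B}(1-u_i)=\sum_{j\notin B}u_j\in(0,n],\qquad \nu_i=\frac{1-u_i}{N}\quad(i\in B).$$

Then $\nu$ is a distribution on $B$. Every action satisfies $u_i\ge\Delta^{-2}$, $p_i\le2u_i$ and $1-p_i\le2(1-u_i)$.

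For $j\notin B$, let $d_j\ge1$ be the largest power of two not exceeding $\min\{d,\Delta\sqrt{u_j}\}$. Either $d_j=d$ or $d_j>\Delta\sqrt{u_j}/2$. With (1) and the Cauchy–Schwarz inequality, this gives

$$\frac d{d_j}\le\frac2{\sqrt{u_j}},\qquad\sum_{j\notin B}\sqrt{u_j}\le M,\qquad\sum_{j\notin B}\frac{u_j}{d_j}\le\frac nd+\frac{2M}\Delta\le2s.\tag{2}$$

**Epochs.** Put $x(t)=0$ for $t\notin[T]$; the algorithm only simulates these steps. Let $I_b=\{(b-1)d+1,\dots,bd\}$ and $L=\lceil T/d\rceil$. For $b=0,\dots,L$, *epoch* $b$ consists of the steps $I_b\cup I_{b+1}$. With $a_b$ uniform on $I_b$, define

$$\lambda_b(t)=\Pr[a_b\le t<a_b+d],\qquad X_b=\sum_t\lambda_b(t)x(t),\qquad\ell_b=\sum_{t=1}^T\lambda_b(t).$$

Note that $X_b\in[0,d]^K$. Since $\lambda_b(t)=\Pr[a_b\le t]-\Pr[a_{b+1}\le t]$, for $t\in[T]$ we have

$$\sum_{b'=b}^L\lambda_{b'}(t)=\Pr[a_b\le t],\qquad\sum_{b=0}^L\lambda_b(t)=1.\tag{3}$$

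In particular, $\sum_bX_b=\sum_tx(t)$ and $\sum_b\ell_b=T$.

**Visits.** A *visit* of a *guest* $j\notin B$ in epoch $b$ is a tuple $(i,i',W,\tau,c)$. Its distribution $\mu_j$ is defined by three independent choices.

1. The *host* $i$ and the *reference* $i'$ both have distribution $\nu$. If $N<2$, we take $i'=i$. If $N\ge2$, we divide a circle of length $1$ into half-open arcs of lengths $\nu_i\le1/2$ and take the arcs containing a uniform point and its antipode. Then $i'\ne i$.
2. We draw $a_b$, cut $\{a_b,\dots,a_b+d-1\}$ into consecutive intervals of length $d_j$, and let the *window* $W$ be one of them chosen uniformly. The step $\tau$ is uniform on $W$.
3. The *channel* $c$ is uniform on $[s]$.

By construction,

$$\frac d{d_j}\Pr_{\mu_j}[t\in W]=\lambda_b(t).\tag{4}$$

Let $\overline W=W\cup\{\max W+1\}$. The *event times* of the visit are $\min W$, $\tau+1$ and $\max W+1$. Two visits of different guests *conflict* in either of the following cases:

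- (a) their intervals $\overline W$ intersect, and in addition $N<2$ or their sets $\{i,i'\}$ intersect;
- (b) they have the same channel and a common event time.

The next lemma is proved in Sec. 7.

**Lemma 1.** *Procedure **Schedule** returns a random family of visits without conflicts and with at most one visit for each guest. It contains visit $v$ of guest $j$ with probability exactly $\pi_j\mu_j(v)$, where $\pi_j=\theta u_jd/d_j$.*

The algorithm is shown in Fig. 1. Mode MOVE renews the base set. Modes REST and PROBE estimate the rewards inside and outside it. Mode FOLLOW makes no estimate and serves only to earn the profit mentioned in Sec. 1.

> **LimRep** (multiple plays with Limited Replacements)
>
> Initialization: Set $\hat G=0$, draw $B$ uniformly, and draw independent fair bits $\xi_{-1},\dots,\xi_L$. Epoch $b$ is *active* if $(\xi_{b-1},\xi_b)=(0,1)$. Play $B$ unless stated otherwise.
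>
> **For each** active epoch $b$, in increasing order:
>
> 1. Compute $p,u,N,\nu,(d_j)$ from $\hat G$ and $B$. Set $\hat X_b=0$.
> 2. Execute one of the following four modes, chosen uniformly.
>    - MOVE. Draw $B'=\textbf{DepRound}(k,u)$ and pair $B\setminus B'$ with $B'\setminus B$. Map the pairs into $I_b\times[s]$ by a uniformly random injection. Each replacement takes effect at its assigned step, and $B'$ becomes the base set.
>    - REST. Play $B$. Set $\hat X_{b,i}=16\bigl(X_{b,i}-\sum_{l\in B}\nu_lX_{b,l}\bigr)$ for $i\in B$.
>    - PROBE. Call **Schedule**. For each visit, obtain $\hat Y$ as follows and set $\hat X_{b,j}=16\hat Y/(\theta u_j)$.
>      - If $N\ge2$, play $j$ in place of $i$ during $W$, and let $\hat Y=\sum_{t\in W}(x_j(t)-x_{i'}(t))$.
>      - If $N<2$, fill the place of $i$ at each $t\in W$ with $j$ or $i$ by a fresh fair coin. Record $2x_j(t)$ or $-2x_i(t)$, respectively, and let $\hat Y$ be the sum of the records.
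>    - FOLLOW. Call **Schedule**. For each visit, choose $l\in\{i,j\}$ uniformly and put it in the place of $i$ from $\min W$ through $\tau$. With probability $(1-x_l(\tau))\,d_j/(\Delta\sqrt{u_j})$, use the other of $i,j$ for the rest of $W$; otherwise keep $l$. Restore $i$ after $W$.
> 3. Add $\hat X_b$ to $\hat G$.

**Fig. 1.** Pseudocode of algorithm **LimRep**.

**Proposition 1.** *Algorithm **LimRep** is $s$-limited and uses only observed rewards.*

*Proof.* Consecutive epochs are never both active, so active epochs are disjoint. At the last step of an active epoch, the base set is played. In MOVE, there are at most $n\le sd$ pairs, and at most $s$ are assigned to each step. In REST, all the rewards used belong to $B$.

Consider PROBE and FOLLOW. Simultaneous visits have different guests and different hosts, so the played set has size $k$. If $N<2$, each step lies in $\overline W$ for at most one visit, so at most one replacement occurs. If $N\ge2$, a visit makes replacements only at its event times, at most one at each. By (b), this gives at most one replacement per channel and step. By (a) and $i'\ne i$, the reference is played throughout $W$. □

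## 5 Upper Bound on the Regret

**Theorem 1.** *There are absolute constants $\varepsilon,C>0$ such that*

$$G_{\text{max-}k}-E[G_{\mathbf{LimRep}}]\le C\Bigl(\sqrt{\Gamma T}+\frac\Gamma s\Bigr)$$

*for all $1\le k<K$, $1\le s\le n$, $T\ge1$ and all assignments of rewards.*

We first fix the notation. Let $(\hat G_b,B_b)$ be the state after all active epochs with index at most $b-2$. For $b\le1$, this is the initial state. Let $p_b,u_b$ be the corresponding vectors, and put $\hat X_b=0$ for inactive epochs. Let $E_b$ denote expectation conditional on the initial set, the bits up to $\xi_{b-2}$, and all random choices in epochs up to $b-2$.

Under this conditioning, epoch $b$ executes each mode with probability $1/16$. If it is active, then epoch $b-1$ is not, so it starts from the state $(\hat G_b,B_b)=(\hat G_{b+1},B_{b+1})$. When $b$ is fixed, the symbols $B,p,u,\nu,d_j,\mu_j$ refer to $(\hat G_b,B_b)$.

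For a visit of $j$, let $Y=\sum_{t\in W}(x_j(t)-x_i(t))$. Define

$$Z_{b,i}=X_{b,i}-\sum_{l\in B}\nu_lX_{b,l}\quad(i\in[K]),\qquad Q_b=\sum_{j\notin B}\sqrt{u_j}\,\frac d{d_j}E_{\mu_j}[Y^2].$$

With the Bregman divergence $D(q,p)=\Psi(q)-\Psi(p)-\langle\nabla\Psi(p),q-p\rangle$, put

$$Q=\sum_{b=0}^LE[Q_b],\qquad V=\sum_{b=0}^LE[D(p_{b+1},p_{b+2})].$$

The quantity $Q$ measures the persistence of reward differences. We show that it costs $O(\eta Q)$, while mode FOLLOW earns a constant times $Q/\Delta$.

The first lemma collects standard properties of the update.

**Lemma 2.** *Let $p=p(\hat G)$ and $p'=p(\hat G+g)$.*

1. *For $q\in\mathcal K$, we have $\eta\langle g,q-p\rangle=D(q,p)-D(q,p')+D(p,p')$.*
2. *If $\eta|g_i|\le1/(4\sqrt{p_i})$ for all $i$, then $D(p,p')\le2\eta^2\sum_i\min\{p_i^{3/2},1-p_i\}\,g_i^2$.*
3. *For any set $U$ of size $k$, we have $D(\mathbf 1_U,\bar p)\le10\Gamma/M$.*

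*Proof.* Since $\psi'$ diverges at $0$ and $1$, both $p$ and $p'$ lie in $(0,1)^K$. Hence $\nabla\Psi(p')-\nabla\Psi(p)-\eta g$ is a constant vector, and expanding the divergences gives part 1.

Taking $q=p'$ gives $D(p,p')=\eta\langle g,p'-p\rangle-D(p',p)$. Maximize the right side over each coordinate of $p'$ separately and then drop the divergence. We obtain

$$D(p,p')\le\sum_i\eta g_i(z_i-p_i),\qquad\text{where }\psi'(z_i)=\psi'(p_i)+\eta g_i.$$

We have

$$\psi''(z)=z^{-3/2}+\frac1{1-z}\ge\frac1{z(1-z)},\tag{5}$$

so $h_i=1/\psi''(p_i)\le\sqrt{p_i}\min\{p_i,1-p_i\}$. Thus $\rho_i=2\eta|g_i|h_i\le\frac12\min\{p_i,1-p_i\}$. Within distance $\rho_i$ of $p_i$, we have $\psi''\ge(2/3)^{3/2}/h_i\ge1/(2h_i)$. Therefore $|z_i-p_i|\le\rho_i$, which proves part 2.

Finally, $D(\mathbf 1_U,\bar p)=4(\sqrt{kK}-k)+(K-k)\ln\frac K{K-k}$. For $k\le K/2$, this is at most $4M+k\le5M$, and $\Gamma\ge(K-k)^2k/K\ge M^2/2$. For $k>K/2$, it is at most $2n+n\ln(K/n)$, and $\Gamma/M=n\ln(K/n)\ge n\ln2$. □

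Next we analyze the estimates. Below, $C_1$ and $C_2$ are absolute constants that do not depend on $\varepsilon$.

**Lemma 3.** *We have $E_b[\hat X_b]=Z_b$,*

$$\sum_{i\in B}(1-u_i)Z_{b,i}^2+\sum_{j\notin B}u_jZ_{b,j}^2\le2Q_b,\tag{6}$$

*and $V\le C_1\eta^2(Q+MT)$.*

*Proof.* For $i\in B$, mode REST gives $E_b[\hat X_{b,i}]=Z_{b,i}$.

Consider a visit drawn from $\mu_j$ and executed in PROBE. If $N\ge2$, then $\hat Y$ has the same distribution as $Y$. If $N<2$, then given the visit, $\hat Y$ has mean $Y$ and variance at most $4|W\cap[T]|$. By (4),

$$\frac d{d_j}E_{\mu_j}[Y\mid i]=X_{b,j}-X_{b,i},\qquad\frac d{d_j}E_{\mu_j}|W\cap[T]|=\ell_b.\tag{7}$$

Lemma 1 now gives, for $j\notin B$,

$$E_b[\hat X_{b,j}]=\frac d{d_j}E_{\mu_j}[Y]=Z_{b,j},\qquad E_b[\hat X_{b,j}^2]\le\frac{16}{\theta u_j}\Bigl(\frac d{d_j}E_{\mu_j}[Y^2]+4\ell_b\Bigr).$$

Since $\sum_{i\in B}\nu_iZ_{b,i}=0$, the left side of (6) equals

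$$\sum_{j\notin B}\sum_{i\in B}u_j\nu_i(X_{b,j}-X_{b,i})^2\le\sum_{j\notin B}u_j\Bigl(\frac d{d_j}\Bigr)^2E_{\mu_j}[Y^2]\le2Q_b.$$

The first inequality uses (7) and Jensen's inequality, and the second uses (2).

For $i\in B$, we have $|\hat X_{b,i}|\le16\Delta$. For $j\notin B$, we have $|\hat X_{b,j}|\le32d_j/(\theta u_j)\le46\Delta/(\theta\sqrt{p_j})$. Since $\varepsilon\le\theta/200$, part 2 of Lemma 2 applies. Recalling that $p_{b+1}=p_b$ whenever $\hat X_b\ne0$, we obtain

$$\begin{aligned}
E_b[D(p_{b+1},p_{b+2})]&\le2\eta^2\Bigl(\sum_{i\in B}2(1-u_i)\cdot16Z_{b,i}^2+\sum_{j\notin B}3u_j^{3/2}E_b[\hat X_{b,j}^2]\Bigr)\\
&\le2\eta^2\Bigl(64Q_b+\frac{48}\theta(Q_b+4M\ell_b)\Bigr).
\end{aligned}$$

Summing over $b$ proves the last claim. □

The next lemma says that the algorithm earns the reward of $u_b$, up to terms caused by the lag of the base set, and in addition a profit proportional to $Q$.

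**Lemma 4.** *There is a fixed sequence $(\alpha_r)_{r\ge1}$ with $\sum_rr^2|\alpha_r|<\infty$ such that*

$$E[G_{\mathbf{LimRep}}]\ge\sum_{b=0}^LE\langle u_b,X_b\rangle+\sum_{r\ge1}\alpha_r\sum_{b=0}^LE\langle u_{b-r}-u_b,X_b\rangle+\frac{\theta}{64\Delta}(Q-MT).$$

*Proof.* Let $q_b=E[\mathbf 1_{B_b}]$. Only MOVE changes the base set, so

$$q_{b+2}-q_{b+1}=\tfrac1{16}(E[u_b]-q_b),$$

and $q_b=u_b=\bar p$ for $b\le1$. The solution of this recurrence is

$$q_{b+2}=\sum_{r\ge0}\omega_rE[u_{b-r}],\qquad\text{where }\sum_{r\ge0}\omega_rz^r=\frac1{16-16z+z^2}.\tag{8}$$

Both roots $8\pm4\sqrt3$ of the denominator exceed $1$. Hence the $\omega_r$ decay geometrically, and their sum is $1$.

First ignore the visits. Each replacement of a MOVE in epoch $b$ takes effect at a uniform step of $I_b$. By (3), the expected indicator vector of the set played at $t\in[T]$ is then

$$q_1+\sum_{b=0}^L(q_{b+2}-q_{b+1})\Pr[a_b\le t]=\sum_{b=0}^L\lambda_b(t)q_{b+2}.$$

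Since the rewards are fixed in advance, the resulting expected reward is $\sum_b\langle q_{b+2},X_b\rangle$.

Now we add the change of reward caused by the visits. In PROBE, a visit changes the reward by $Y$ if $N\ge2$, and by $Y/2$ in expectation if $N<2$. To make the coefficient of $Y$ independent of the state, we complete the specification of mode REST as follows.

> **Balancing rule.** When $N<2$, mode REST tosses a fair coin. On heads, it proceeds as in Fig. 1 with the factor $16$ replaced by $32$. On tails, it calls **Schedule**, plays each guest in place of its host throughout its window, and leaves $\hat X_b=0$.

This rule is part of **LimRep**. It is $s$-limited by the argument of Proposition 1 for $N<2$. It preserves $E_b[\hat X_b]=Z_b$ and gives $|\hat X_{b,i}|\le32\Delta$ for $i\in B$. Thus Lemma 3 holds with $64Q_b$ replaced by $128Q_b$ in the last display of its proof.

The rule adds $Y/2$ in expectation exactly when $N<2$. By Lemma 1, PROBE and REST together therefore add $\frac1{16}\sum_j\pi_jE_{\mu_j}[Y]$ to the conditional expected reward in every state.

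For a visit in FOLLOW, put $y_t=x_j(t)-x_i(t)$ and $\kappa=d_j/(\Delta\sqrt{u_j})\le1$. Within $W$, the guest is played with probability $1/2$ through step $\tau$. After $\tau$, it is played with probability

$$\tfrac12\bigl(1-\kappa(1-x_j(\tau))\bigr)+\tfrac12\kappa(1-x_i(\tau))=\tfrac12+\tfrac\kappa2y_\tau.$$

Averaged over $\tau$, the change of reward is therefore

$$\frac Y2+\frac{\kappa}{2d_j}\sum_{\substack{\tau,t\in W\\ \tau<t}}y_\tau y_t=\frac Y2+\frac{Y^2-\sum_{t\in W}y_t^2}{4\Delta\sqrt{u_j}}\ge\frac Y2+\frac{Y^2-|W\cap[T]|}{4\Delta\sqrt{u_j}}.$$

By (7), $\sum_j\pi_jE_{\mu_j}[Y]=\theta\sum_{j\notin B}u_jZ_{b,j}=\theta\langle u-\mathbf 1_B,X_b\rangle$. Using also (2), the conditional expected change from all visits of epoch $b$ is at least

$$\frac{3\theta}{32}\langle u_b-\mathbf 1_{B_b},X_b\rangle+\frac\theta{64\Delta}(Q_b-M\ell_b).$$

Take expectations, sum over $b$, and substitute (8) for $q_{b+2}$ and $q_b$. The claim follows with $\alpha_r=\omega_r-\frac{3\theta}{32}\omega_{r-2}$, where $\omega_{-1}=0$. □

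The lag terms are also controlled by $Q$ and $V$.

**Lemma 5.** *For every $r\ge1$,*

$$\sum_{b=0}^LE|\langle u_{b-r}-u_b,X_b\rangle|\le2\eta Q+\frac{2r^2}\eta V.$$

*Proof.* Let $\phi(z)=\arcsin\sqrt z$, applied to vectors coordinatewise. Fix $b$ and put $\delta=\phi(u_{b-r})-\phi(u_b)$. Taylor's theorem for $\sin^2$ gives

$$|u_{b-r,i}-u_{b,i}|\le2\sqrt{u_{b,i}(1-u_{b,i})}\,|\delta_i|+\delta_i^2.$$

The coordinates of $u_{b-r}-u_b$ sum to zero, so we may replace $X_b$ by $Z_b$. Using $|Z_{b,i}|\le d\le1/\eta$ and (6), we obtain

$$|\langle u_{b-r}-u_b,X_b\rangle|\le\eta\sum_iu_{b,i}(1-u_{b,i})Z_{b,i}^2+\frac2\eta\|\delta\|_2^2\le2\eta Q_b+\frac2\eta\|\delta\|_2^2.$$

Write $\delta$ as a sum of $r$ consecutive differences and apply the Cauchy–Schwarz inequality. It then suffices to show that

$$\|\phi(u_{b-1})-\phi(u_b)\|_2^2\le\|\phi(p_{b-1})-\phi(p_b)\|_2^2\le D(p_{b-1},p_b).$$

The first inequality holds because $\phi'(z)=1/(2\sqrt{z(1-z)})$ and $w=(1-\gamma)z+\gamma k/K$ satisfies $w(1-w)\ge(1-\gamma)^2z(1-z)$. For the second, (5) shows that the Bregman divergence of $\psi$ dominates the binary relative entropy $\mathrm{kl}$. By Jensen's inequality,

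$$\mathrm{kl}(z,z')\ge-2\ln\bigl(\sqrt{zz'}+\sqrt{(1-z)(1-z')}\bigr)=-2\ln\cos(\phi(z)-\phi(z'))\ge(\phi(z)-\phi(z'))^2.\qquad\square$$

*Proof of Theorem 1.* Let $U$ be a best fixed set. Sum part 1 of Lemma 2 over the active epochs with $q=\mathbf 1_U$, and take expectations. Since $E_b[\hat X_b]$ differs from $X_b$ by a constant vector,

$$G_{\text{max-}k}-\sum_bE\langle p_b,X_b\rangle\le\frac{10\Gamma}{\eta M}+\frac V\eta.$$

Moreover, by (1),

$$\sum_b\langle p_b-u_b,X_b\rangle=\gamma\sum_b\langle p_b-\bar p,X_b\rangle\le\gamma nT\le\frac{MT}\Delta.$$

Combining these with Lemmas 3, 4 and 5, we get

$$G_{\text{max-}k}-E[G_{\mathbf{LimRep}}]\le\frac{10\Gamma\Delta}{\varepsilon M}+\frac{MT}\Delta+\frac{C_2\varepsilon}\Delta(Q+MT)-\frac{\theta}{64\Delta}(Q-MT).$$

Set $\varepsilon=\min\{\theta/200,\theta/(64C_2)\}$. Then the coefficient of $Q$ is not positive, and the regret is at most $10\Gamma\Delta/(\varepsilon M)+2MT/\Delta$. The theorem follows from $\Gamma\Delta/M=\max\{\sqrt{\Gamma T},2\Gamma/s\}$ and $MT/\Delta\le\sqrt{\Gamma T}$. □

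## 6 Lower Bounds on the Regret

Both terms of Theorem 1 are necessary. The term $\sqrt{\Gamma T}$ is known [15, 16], but we include a short proof that covers all parameter values.

**Theorem 2.** *For all $1\le k<K$, $1\le s\le n$ and $T\ge1$,*

$$R_s(K,k,T)\ge\frac1{64}\min\Bigl\{nT,\sqrt{\Gamma T}+\frac\Gamma s\Bigr\}.$$

*Proof.* It suffices to prove the two lower bounds $\frac1{32}\min\{nT,\Gamma/s\}$ and $\frac1{32}\min\{nT,\sqrt{\Gamma T}\}$. We use random assignments of rewards, so we may assume that the player is deterministic.

*Case $k\le K/2$.* Here $\Gamma\le kK$. Let $U$ be a uniformly random set of size $k$.

For the first bound, let $x(t)=\mathbf 1_U$ for all $t$. List the actions in the order of their first selection, breaking ties by index and putting unselected actions last. Each entry is determined by the rewards of the earlier entries, so each entry belongs to $U$ with probability $k/K$. The set $S(t)$ lies among the first $k+s(t-1)$ entries. Its expected reward is therefore at most $3k/4$ as long as $t-1\le K/(4s)$. Hence the regret is at least $\frac k4\min\{T,K/(4s)\}$.

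For the second bound, we use the distribution of [17]. The rewards are independent Bernoulli variables with mean $\frac12+\delta$ in $U$ and $\frac12$ outside, where $\delta=\frac18\min\{1,\sqrt{K/(kT)}\}$. Draw $i\in U$ and $j\notin U$ uniformly, and let $T_i,T_j$ be their numbers of selections.

If the bias of $i$ is removed, symmetry gives $E[T_i-T_j]=0$ and $E[T_i]\le kT/(K-k+1)\le2kT/K$. Since $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$, the chain rule and the inequalities of Pinsker and Jensen show that, with the bias,

$$E[T_i-T_j]\le2T\sqrt{4\delta^2kT/K}\le T/2.$$

Let $F$ be the expected number of selections outside $U$. Then $E[T_i]=T-F/k$ and $E[T_j]\le F/k$, so $F\ge kT/4$. The regret is at least $\delta F\ge\frac1{32}\min\{kT,\sqrt{kKT}\}$.

*Case $k>K/2$.* Let $H=\lfloor\log_2(K/n)\rfloor\ge1$, so that $\Gamma\le2Hn^2$. The regret is the total reward of the actions the player omits, minus the smallest total reward of a fixed set of $n$ actions.

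We use $h\le H$ phases of length $m$, starting with $2^hn$ *live* actions. In each phase, the live actions are paired, and one member of each pair stays live. At each step, one member of each pair has reward $0$ and the other has reward $1$. Actions that are not live have reward $1$. After the last phase all rewards are $0$.

For the first bound, take $h=H$ and $m=\lceil n/(4s)\rceil$, and truncate at step $T$. In each pair, a fair coin chooses the member that has reward $0$ throughout the phase, and this member stays live. At the first step of a phase, the omitted actions have expected total reward at least $n/2$. During the phase, at most $s(m-1)<n/4$ of them are replaced. The final survivors have total reward $0$, so the regret is at least $\frac n4\min\{T,Hn/(4s)\}$.

For the second bound, take $h=\min\{H,T\}$ and $m=\lfloor T/h\rfloor\ge T/(2h)$. Toss a fresh coin for each pair at each step. The member with the smaller total in the phase stays live, with ties broken by a fair coin. Its total is $(m-|\zeta|)/2$, where $\zeta$ is a sum of $m$ random signs, and its identity is independent of $|\zeta|$. By Hölder's inequality, $E|\zeta|\ge(E\zeta^2)^{3/2}/(E\zeta^4)^{1/2}\ge\sqrt{m/3}$. During the phases, each omitted action has expected reward at least $1/2$. Hence the regret is at least

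$$\frac{nh}2\sqrt{\frac m3}\ge\frac n5\min\{T,\sqrt{HT}\}.\qquad\square$$

The regret of any algorithm is at most $nT$, so Theorems 1 and 2 give the following.

**Corollary 1.** *With absolute constants,*

$$R_s(K,k,T)=\Theta\bigl(\min\{nT,\sqrt{\Gamma T}+\Gamma/s\}\bigr).$$

*In particular, for $T\ge\Gamma/s^2$ the limit increases the minimax regret by at most a constant factor.*

## 7 Conflict-Free Visit Selection

In this section, we prove Lemma 1. Order the guests by non-increasing $d_j$. For a visit $v$ of $j$ and an earlier guest $l$, define

$$f_l(v)=2\pi_l\Pr_{v'\sim\mu_l}[v'\text{ conflicts with }v],\qquad g(v)=\prod_{l\text{ before }j}(1-f_l(v)).$$

The procedure is shown in Fig. 2. Note that $2\pi_j\le4\theta<1$ by (2).

> **Schedule**
>
> 1. Independently for each $j\notin B$, with probability $2\pi_j$ propose a visit drawn from $\mu_j$.
> 2. Discard every proposal that conflicts with a proposal of an earlier guest, whether or not the latter is discarded.
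> 3. Keep each remaining proposal $v$ independently with probability $1/(2g(v))$.

**Fig. 2.** Pseudocode of procedure **Schedule**.

*Proof of Lemma 1.* The output has no conflicts and contains at most one visit per guest. A visit $v$ of $j$ passes Steps 1 and 2 with probability $2\pi_j\mu_j(v)g(v)$. Thus it remains to show $g(v)\ge1/2$, so that Step 3 is well defined.

Let $v'\sim\mu_l$ for an earlier guest $l$. Each event time of $v'$ is $a_b$ plus an independent offset, so it takes any given value with probability at most $1/d$.

The interval $\overline W$ of $v'$ is at least as long as that of $v$. If they intersect, it therefore contains one of the two endpoints of the interval of $v$. This has probability at most $2(d_l+1)/d\le4d_l/d$. Since $\nu_i\le1/N$, the additional condition in (a) holds, independently, with probability at most $4/N$. (For $N<2$ this bound is trivial.) Condition (b) holds with probability at most $9/(ds)$. By (2),

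$$\sum_lf_l(v)\le\sum_{l\notin B}2\theta u_l\frac d{d_l}\Bigl(\frac{16d_l}{dN}+\frac9{ds}\Bigr)\le32\theta+36\theta<\frac12.$$

Hence $g(v)\ge1-\sum_lf_l(v)>1/2$. □

There are only polynomially many possible visits, so $g(v)$ can be computed with a number of arithmetic operations polynomial in $K$.

## 8 Replacements Needed Against Adaptive Adversaries

Now let $x(t)$ depend on $S(1),\dots,S(t-1)$. We measure the regret by

$$\max_{|U|=k}E\Bigl[\sum_t\langle\mathbf 1_U-\mathbf 1_{S(t)},x(t)\rangle\Bigr],$$

which agrees with the earlier definition for fixed rewards. Put $\sigma=k(K-k)/K$, which lies between $n/2$ and $n$.

The description of **DepRound** in [17] leaves the choice of pairs free. We use the following *ordered rule*, a two-group form of ordered pivotal sampling [9]. Split $[K]$ into $S(t-1)$ and its complement, with $S(0)=\emptyset$, and sort each group by decreasing $p_i(t)$. While some group has two fractional coordinates, choose its first two. Finally, choose the two remaining fractional coordinates, if any.

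**Theorem 3.** *If $s<\sigma$, an adaptive adversary forces regret at least $(\sigma-s)(T-1)$ on every $s$-limited algorithm. If $s\ge\sigma+3/2$, then **Exp3.M** with the ordered rule is $s$-limited. With the tuning of [17, Corollary 1], its regret against every adaptive adversary is at most $2.63\sqrt{kKT\ln(K/k)}$.*

*Proof.* Let $x(1)=0$, and for $t\ge2$ give reward $0$ to $S(t-1)$ and $1$ to all other actions. At each step $t\ge2$, the player earns at most $s$, while the fixed sets earn $\sigma$ on average. This proves the first claim.

For the second, write $p=p(t)$ and $p(F)=\sum_{i\in F}p_i$. Let $F$ be an initial segment of one group. Until $F$ has at most one fractional coordinate, every chosen pair lies inside $F$ or outside $F$. Hence $|S(t)\cap F|$ is $\lfloor p(F)\rfloor$ or $\lceil p(F)\rceil$. In particular,

$$|S(t)\setminus S(t-1)|\le\Bigl\lceil\sum_{j\notin S(t-1)}p_j(t)\Bigr\rceil.\tag{9}$$

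Each level set $F_z=\{i:p_i>z\}$ is a union of two initial segments, so $|S(t)\cap F_z|-p(F_z)\ge-2$. This difference vanishes when $F_z$ is empty or equals $[K]$. With $\rho=\max_ip_i-\min_ip_i\le1$, integration over $z$ gives

$$\sum_{i\in S(t)}p_i\ge\sum_ip_i^2-2\rho\ge\frac{k^2}K+\frac{\rho^2}2-2\rho\ge\frac{k^2}K-\frac32.$$

Thus $\sum_{j\notin S(t)}p_j(t)\le\sigma+3/2\le s$.

The probabilities of **Exp3.M** have the form $p_i=\min\{1,\gamma_0k/K+\zeta w_i\}$. Here $\gamma_0$ is its exploration parameter, the $w_i$ are its weights, and $\zeta\ge0$ is determined by $\sum_ip_i=k$. Its update changes only weights in $S(t)$ and never decreases them. So $\zeta$ does not increase, and $p_j(t+1)\le p_j(t)$ for $j\notin S(t)$. Inequality (9) at step $t+1$ now gives $|S(t+1)\setminus S(t)|\le s$.

Finally, the proof of [17, Theorem 2] holds pathwise for any fixed comparison set until expectations are taken. That step needs only that each $i$ is selected with conditional probability $p_i(t)$, which remains true here. It yields regret at most $(e-1)\gamma_0kT+(K/\gamma_0)\ln(K/k)$, and the stated tuning gives the bound. □

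## 9 Concluding Remarks

We have determined the minimax regret of adversarial bandit problems with multiple plays under a limit on the replacements per step. Table 1 compares the algorithms.

**Table 1.** Comparison for $k\le K/2$ and rewards assigned in advance.

| Algorithm | replacements per step | regret |
|---|---|---|
| **Exp3.M** [17] | $k$ | $O(\sqrt{kKT\ln(K/k)})$ |
| Mirror descent [3, 18] | $k$ | $O(\sqrt{kKT})$ |
| Batching (Sec. 3) | $s$ | $O(k(K/s)^{1/3}T^{2/3})$ |
| **Exp3.M**, ordered rule | $\lceil k(K-k)/K+3/2\rceil$ | $O(\sqrt{kKT\ln(K/k)})$ |
| **LimRep** | $s$ | $O(\sqrt{kKT}+kK/s)$ |
| Lower bound | $s$ | $\Omega(\min\{kT,\sqrt{kKT}+kK/s\})$ |

The constant in Theorem 1 is large, and we have optimized neither it nor the running time. It remains open whether the same regret can be obtained with the nearly linear time per step of **Exp3.M**.
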